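\documentclass[oneside]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}_n}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title[Stable Systems Missed by Curvature Criteria]
{Proportion of Stable Linear Time-Invariant Systems Missed by Asymptotic Curvature Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Sun, Huang and Song proved that a system $\dot r(t)=Ar(t)$ with $A$ invertible is asymptotically stable if the first curvature of its trajectories tends to $+\infty$ on a set of initial values of positive measure. We determine how far this condition is from being necessary. Measure sets of asymptotically stable $n\times n$ matrices by their volume in the Frobenius unit ball. We prove that
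(i) the criterion misses a proportion of exact order $1/n$ of these matrices;
(ii) for fixed $k$, the best criterion based on the growth orders, as $t\to+\infty$, of the first $k$ curvatures of almost all trajectories misses a proportion of exact order $n^{-k(k+1)/2}$;
(iii) the torsion criterion alone misses a proportion of at least $1/2-O(1/n)$.
\end{abstract}

\maketitle

\section{Introduction}

The stability of a linear system can often be seen in the way its trajectories bend. For $\dot r(t)=Ar(t)$ with $A$ invertible, Wang, Sun, Huang and Song \cite{WSHS} extended the low-dimensional results of \cite{WSS} as follows. If the first curvature fails to tend to $0$ on a set of initial values of positive measure, then the zero solution is stable. If it tends to $+\infty$ on such a set, then the zero solution is asymptotically stable. In \cite{WSCZ} the same criteria were proved for the torsion, and for all curvatures when $A$ is similar to a real diagonal matrix.

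These conditions are sufficient but not necessary. We ask how many stable systems they miss, and how much any criterion of the same kind can gain.

Let $\mathcal S_n$ be the set of real $n\times n$ matrices whose eigenvalues all have negative real parts. The \emph{proportion} $\PP(\mathcal A)$ of a measurable cone $\mathcal A\subseteq\mathcal S_n$ is the volume of $\mathcal A$ in the ball $\sum a_{ij}^2\leqslant1$, divided by the volume of $\mathcal S_n$ in that ball. We write $f\asymp g$ if $f/g$ lies between two positive constants. We prove two theorems.

\begin{thm}\label{main}
Let $1\leqslant k<n$, and let $\kappa_i(t)$ be the $i$th curvature of a trajectory of $\dot r(t)=Ar(t)$. Let $\mathcal M_k$ be the set of $A\in\mathcal S_n$ for which $\kappa_1(t),\dots,\kappa_k(t)$ all tend to $0$ as $t\to+\infty$, for almost every initial value. Let $\mathcal R_k$ be the set of $A\in\mathcal S_n$ whose $k$ rightmost eigenvalues are real. Then

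$(1)$ there are constants $c_k,C_k>0$, depending only on $k$, such that
\[
c_k\,n^{-k(k+1)/2}\leqslant\PP(\mathcal M_k)\leqslant\PP(\mathcal R_k)\leqslant C_k\,n^{-k(k+1)/2};
\]

$(2)$ for almost every $A\in\mathcal S_n\setminus\mathcal M_k$, one of $\kappa_1,\dots,\kappa_k$ tends to $+\infty$ for almost every initial value, and no invertible matrix outside $\mathcal S_n$ has this property;

$(3)$ for almost every $A\in\mathcal M_k$, there is an invertible $n\times n$ matrix $B$ with a positive eigenvalue such that, for almost all initial values of the two systems, $\kappa_{A,i}(t)\asymp\kappa_{B,i}(t)$ on $[0,+\infty)$ for $i=1,\dots,k$.
\end{thm}

By (3), every valid stability criterion that uses only the growth orders of $\kappa_1,\dots,\kappa_k$ along almost all trajectories misses almost all of $\mathcal M_k$. By (2), nothing else has to be missed. In particular, the criterion of \cite{WSHS} is optimal in its class up to a null set, and it misses a proportion of order $1/n$. The torsion criterion of \cite{WSCZ} behaves quite differently.

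\begin{thm}\label{torsion}
For $n\geqslant3$, the matrices $A\in\mathcal S_n$ for which $\kappa_2(t)\to0$ for almost every initial value have proportion at least $\frac12(1-C_1/n)$.
\end{thm}

Theorem \ref{main}(1) is a statement about a real Gaussian matrix conditioned to be stable. The conditioning event is exponentially small in $n^2$ by the large deviation principle of \cite{BZ}, so results on the rightmost eigenvalue of the unconditioned matrix \cite{CESX} do not apply. The variational problem for eigenvalues confined to a half-plane was studied in \cite{ASZ}. It describes the spectrum on the scale $\sqrt n$, whereas we need the scale $1/\sqrt n$ near the origin. Local results at a hard wall are known for rotation-invariant complex ensembles \cite{Seo}. We know of no earlier estimate of the order of $\PP(\mathcal R_k)$ or $\PP(\mathcal M_k)$, even for $k=1$.

We borrow three ideas. Lemma \ref{LD} follows the usual large deviation argument \cite{BZ}. Proposition \ref{upper} controls crowding of eigenvalues by subharmonicity, as Ameur \cite{Ameur} and Thoma \cite{Thoma} do for Coulomb gases. Proposition \ref{lower} uses a one-sided form of the loop equation (see \cite{Joh}).

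Section \ref{S2} collects the tools. Section \ref{S3} expresses the curvatures through the eigenvalues and proves Theorem \ref{main}(2) and (3). Sections \ref{S4} and \ref{S5} describe the eigenvalues globally and near the origin. Section \ref{S6} completes the proofs, Section \ref{S7} contains two examples, and Section \ref{S8} is the conclusion.

\section{Preliminaries}\label{S2}

We write $z=x+\ii y$ and $\HH=\{x<0\}$. Area measure is $d^2z$, and $D(z,s)$ is the disc with centre $z$ and radius $s$. The letters $c,C$ denote positive constants that may depend on $k$ but not on $n$.

\subsection{Curvatures of Curves in $\mathbb R^n$}

Let $E_1,E_2,\dots$ be the orthogonal vectors obtained from $\dot r,\ddot r,\dots$ by the Gram--Schmidt process, without normalization. Put $V_j=\|\dot r\wedge\dots\wedge r^{(j)}\|$ and $V_0=1$.

\begin{prop}[\cite{Gluck}]\label{gluck}
If $V_i\neq0$, then
\[
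\kappa_i=\frac{\|E_{i+1}\|}{\|E_1\|\,\|E_i\|}=\frac{V_{i+1}V_{i-1}}{V_1V_i^2}.
\]
\end{prop}

\subsection{Characteristic Polynomial of a Random Stable Matrix}

On cones, $\PP$ agrees with the standard Gaussian measure conditioned on $\mathcal S_n$. From now on $\PP$ denotes this conditioned measure.

Let $\mathcal H_m$ be the set of monic real polynomials of degree $m$ with all roots in $\HH$, and let $dP$ be Lebesgue measure on the coefficients. On polynomials with $l$ pairs of non-real roots,
\begin{equation}\label{jac}
dP=2^l\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda,
\end{equation}
where $d\lambda$ is length for each real root and area for each root with $y>0$. Thus translating the roots preserves $dP$, and dilating them by $s$ multiplies $dP$ by $s^{m(m+1)/2}$. Also, for $\Phi\geqslant0$,
\begin{equation}\label{factor}
\int_{\mathcal H_m}\sum_{q}\Phi(q,P/q)\,dP
=\int_{\mathcal H_j}\int_{\mathcal H_{m-j}}\Phi(q,Q)\prod_{q(\lambda)=0}|Q(\lambda)|\,dQ\,dq,
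\end{equation}
where the sum runs over the divisors $q\in\mathcal H_j$ of $P$. Put
\[
\omega(y)=\e^{2y^2}\operatorname{erfc}(\sqrt2|y|)=\frac2{\sqrt\pi}\int_0^\infty\e^{-u^2-2\sqrt2|y|u}\,du,
\qquad w(z)=\e^{-|z|^2/2}\sqrt{\omega(y)}.
\]
The integral shows that $\omega\leqslant\omega(0)=1$, that $\omega(y)\asymp(1+|y|)^{-1}$, and that $\log\omega$ is Lipschitz. For $P$ with roots $\lambda_j$, let $W(P)=\prod_j w(\lambda_j)$. In view of \eqref{jac}, the joint eigenvalue density of a real Gaussian matrix takes the following form.

\begin{prop}[\cite{Edelman,LS}]
The characteristic polynomial of a real $n\times n$ matrix with independent standard Gaussian entries has density proportional to $W(P)$ with respect to $dP$.
\end{prop}

Under $\PP$ its law is therefore $Z_n^{-1}W(P)\,dP$ on $\mathcal H_n$, where $Z_n=\int_{\mathcal H_n}W\,dP$.

For $P\in\mathcal H_m$ and $\eta>0$, define
\[
T(P)=-\sum_j\lambda_j,\qquad
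G_P(\eta)=\sum_j\frac1{\eta-\lambda_j}=\sum_j\frac{\eta+|\Re\lambda_j|}{|\eta-\lambda_j|^2},\qquad P_s(z)=P(z+s).
\]
Then
\begin{equation}\label{basic}
\sum_j|\eta-\lambda_j|^{-2}\leqslant\frac{G_P(\eta)}\eta,\qquad W(P_s)=W(P)\,\e^{-sT(P)-ms^2/2}.
\end{equation}
Conditioning on a cone does not change the law of $\sum a_{ij}^2$. Hence, under $\PP$,
\begin{equation}\label{Tup}
\E\,T^2=\E(\operatorname{tr}A)^2\leqslant n\,\E\sum a_{ij}^2=n^3.
\end{equation}

\subsection{Equilibrium Measure}

For a probability measure $\sigma$, let $U^\sigma(\zeta)=-\int\log|\zeta-z|\,d\sigma(z)$ and
\[
I(\sigma)=\iint\Lambda\,d\sigma\,d\sigma,\qquad\Lambda(z,z')=\tfrac12|z|^2+\tfrac12|z'|^2-\log|z-z'|.
\]

\begin{prop}[{\cite[Theorems I.1.3 and II.3.2]{ST}}]\label{ST}
$(1)$ Among probability measures on $\overline\HH$, the functional $I$ has a unique minimizer $\mu$. It has compact support and finite logarithmic energy. For some constant $F_0$, the function $U^\mu+|z|^2/2$ is at most $F_0$ on $\operatorname{supp}\mu$, and at least $F_0$ on $\overline\HH$ outside a set of capacity zero.

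$(2)$ If $\sigma$ is a compactly supported probability measure, $a$ is a constant, and $U^\mu\leqslant U^\sigma+a$ on $\operatorname{supp}\mu$, then this inequality holds on $\mathbb C$.
\end{prop}

The measure $\mu$ has no atoms, and by uniqueness it is invariant under conjugation.

\section{Relationship Between the Curvatures and the Eigenvalues}\label{S3}

Let $\alpha_1\geqslant\dots\geqslant\alpha_n$ be the real parts of the eigenvalues of $A$. For real diagonal matrices, the next lemma is in \cite[Section 3]{WSCZ}, and its case $i=1$ is in \cite[Section 4.1]{WSHS}.

\begin{lem}\label{rate}
If the eigenvalues of $A$ are distinct and nonzero, then for almost every initial value
\[
\kappa_i(t)\asymp\e^{(\alpha_{i+1}-\alpha_i-\alpha_1)t}\qquad(t\geqslant0,\ 1\leqslant i<n).
\]
\end{lem}

\begin{proof}
Write $r(0)=\sum\xi_pe_p$ in a complex eigenbasis. For almost every $r(0)$, all $\xi_p$ are nonzero. The coordinate of $\dot r\wedge\dots\wedge r^{(j)}$ indexed by a set $J$ of $j$ indices is $\prod_{p\in J}\xi_p\lambda_p\e^{\lambda_pt}$ times a nonzero Vandermonde determinant. By equivalence of norms, $V_j\asymp\e^{(\alpha_1+\dots+\alpha_j)t}$. Now apply Proposition \ref{gluck}.
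\end{proof}

The exponent in Lemma \ref{rate} vanishes at only one point of each line $\{A+sI\}$, hence on a null set. So, up to a null set,
\begin{equation}\label{Mk}
\mathcal M_k=\{A\in\mathcal S_n:\ \alpha_i-\alpha_{i+1}>|\alpha_1|\ \text{for } i=1,\dots,k\}\subseteq\mathcal R_k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(2) and (3)]
The first assertion of (2) follows from Lemma \ref{rate} and \eqref{Mk}. For the second, $AE_i$ equals $r^{(i+1)}$ modulo the span of $\dot r,\dots,r^{(i)}$. Hence $\|E_{i+1}\|\leqslant\|A\|\,\|E_i\|$ and $\kappa_i\leqslant\|A\|/\|Ar\|$. If $A$ is invertible and $\kappa_i\to+\infty$ almost everywhere, then $r(t)\to0$ for a basis of initial values, so $A\in\mathcal S_n$.

For (3), choose $a$ with $|\alpha_1|<a<\min_{i\leqslant k}(\alpha_i-\alpha_{i+1})$ such that the numbers $\beta_j=\alpha_j+ja$, $j\leqslant k+1$, are nonzero. They are strictly decreasing, $\beta_1>0$, and $\beta_{i+1}-\beta_i-\beta_1=\alpha_{i+1}-\alpha_i-\alpha_1$. Extend them to a strictly decreasing sequence of $n$ nonzero numbers, and apply Lemma \ref{rate} to $B=\operatorname{diag}\{\beta_1,\dots,\beta_n\}$.
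\end{proof}

\begin{rem}
In the arXiv version of \cite{WSHS}, Theorem 1.1(1) is stated without invertibility. We quote it only for invertible $A$, because the direct sum of $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ is unstable, while almost all its trajectories are helices of constant positive curvature. Singular matrices form a null set and do not affect our proportions.
\end{rem}

\section{Global Distribution of the Eigenvalues}\label{S4}

Let $z_j=\lambda_j/\sqrt n$, and let $\mu_n$ be the empirical probability measure of $z_1,\dots,z_n$.

\begin{lem}\label{LD}
For every weakly open neighbourhood $\mathcal U$ of $\mu$, there is $c>0$ such that $\PP(\mu_n\notin\mathcal U)\leqslant\e^{-cn^2}$ for large $n$.
\end{lem}

\begin{proof}
By \eqref{jac}, the density of the $z_j$ is proportional to
\[
\mathcal D=2^l\exp\Big(-\frac12\sum_{i\neq j}\Lambda(z_i,z_j)\Big)\prod_j\e^{-|z_j|^2/2}\sqrt{\omega(\sqrt n\,y_j)}.
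\]
Define $I_M$ like $I$, with the bounded continuous kernel $\min(\Lambda,M)$. Since $\sum_{i\neq j}\Lambda\geqslant n^2I_M(\mu_n)-nM$,
\[
\int_{\mu_n\notin\mathcal U}\mathcal D\leqslant\exp\Big(-\frac{n^2}2\inf_{\sigma\notin\mathcal U}I_M(\sigma)+O(n)\Big),
\]
where $\sigma$ ranges over probability measures on $\overline\HH$. For some $M$ this infimum exceeds $I(\mu)$. Otherwise there are $\sigma_M\notin\mathcal U$, $M=1,2,\dots$, with $I_M(\sigma_M)\leqslant I(\mu)+1/M$. They are tight because $\Lambda\geqslant|z|^2/4-C$, and a limit point would be a minimizer of $I$ outside $\mathcal U$.

To bound $\int\mathcal D$ from below, translate $\mu$ slightly to the left and convolve it with the uniform law on a still smaller disc. This does not increase the logarithmic energy. We obtain a conjugation-invariant $\sigma$ with bounded density, compact support in $\HH$, and $I(\sigma)\leqslant I(\mu)+\varepsilon$. Sample $\lfloor n/2\rfloor$ conjugate pairs independently from $\sigma$, and one real root uniformly from $(-1,0)$ if $n$ is odd. The mean of $\sum_{i\neq j}\Lambda$ is then $n^2I(\sigma)+O(n)$. Jensen's inequality gives
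\[
\log\int\mathcal D\geqslant-\frac{n^2}2I(\sigma)-O(n\log n),
\]
where the error covers the remaining factors of $\mathcal D$, the sampling density and the ordering of the pairs. It remains to take $\varepsilon$ small.
\end{proof}

The next identity will force eigenvalues to come close to the origin.

\begin{lem}\label{identity}
We have $\mu(\HH)>0$. The number $g=\int|x|\,|z|^{-2}d\mu$ is finite and positive, and
\[
-\int\Re\frac{\bar z}z\,d\mu=g^2.
\]
\end{lem}

\begin{proof}
The uniform law $\sigma$ on the unit disc satisfies $U^\sigma+|z|^2/2\geqslant1/2$, with equality on the disc. By Proposition \ref{ST}, $U^\mu\leqslant U^\sigma+F_0-1/2$ on $\operatorname{supp}\mu$, hence everywhere. Therefore $U^\mu=F_0-|z|^2/2$ almost everywhere in $\HH\cap D(0,1)$. Differentiating, we find that $\mu$ has density $1/\pi$ there, and that
\begin{equation}\label{field}
G_\mu(\zeta):=\int\frac{d\mu(z)}{\zeta-z}=\bar\zeta\qquad\text{for almost every }\zeta\in\HH\cap D(0,1).
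\end{equation}
In particular $\mu(\HH)>0$ and $g>0$.

For $0<\eta<1/2$, let $D=D(-\eta,\eta/2)$ and
\[
f(z)=\frac1{\eta-z}+\frac1{|D|}\int_D\frac{d^2\zeta}{\zeta-z}.
\]
The second term equals $-4(\bar z+\eta)/\eta^2$ in $D$. Outside $D$,
\[
f(z)=\frac{2z}{\eta^2-z^2},\qquad\Re f(z)=\frac{2x(\eta^2-|z|^2)}{|\eta^2-z^2|^2}.
\]
Thus $f$ is bounded and Lipschitz on $\overline\HH$, and imaginary on the imaginary axis. So $z\mapsto z+tf(z)$ maps $\overline\HH$ into itself for small real $t$ of either sign. Minimality of $\mu$ gives
\[
\iint\Re\frac{f(z)-f(z')}{z-z'}\,d\mu\,d\mu=2\int\Re(\bar zf)\,d\mu.
\]
The difference quotient of $1/(\zeta-z)$ is $1/((\zeta-z)(\zeta-z'))$. The integral of its modulus over $D$ has only a logarithmic singularity at $z=z'$, so Fubini's theorem applies. With \eqref{field}, we obtain
\begin{equation}\label{two}
G_\mu(\eta)^2+\eta^2=2\int\Re(\bar zf)\,d\mu,\qquad G_\mu(\eta)-\eta=\int\Re f\,d\mu.
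\end{equation}

Let $\eta\to0$. Then $f\to-2/z$ for $z\neq0$. On $\overline\HH$ we have $|f|\leqslant C/|z|$ and $|\Re f|\leqslant C|x|/|z|^2$, uniformly in $\eta$. The first equation in \eqref{two} gives $G_\mu(\eta)^2\to-4\int\Re(\bar z/z)\,d\mu$. Fatou's lemma then gives $g\leqslant\lim G_\mu(\eta)<\infty$. By dominated convergence, the second equation gives $G_\mu(\eta)\to2g$. Comparing the two limits proves the identity.
\end{proof}

Since $T\geqslant n^{3/2}\int\min(|x|,1)\,d\mu_n$, the two lemmas give a constant $c_0>0$ such that, for large $n$,
\begin{equation}\label{Tlow}
\PP(T<c_0n^{3/2})\leqslant\e^{-cn^2}.
\end{equation}

\section{Eigenvalues Near the Origin}\label{S5}

From now on $n$ is large and $\ell=n^{-1/2}$. For $z\in\mathbb C$, put
\[
\delta(z)=\min(1,\ell+|x|),\qquad\psi(z)=\frac{\ell+|x|}{(\ell+|x|)^2+y^2},
\]
and let $B_z=D(z,\delta(z)/20)$ and $B_z^*=D(z,\delta(z)/2)$. Then $G_P(\ell)=\sum_j\psi(\lambda_j)$. Each of $\delta$, $\psi$ and $\omega$ varies by a bounded factor on $B_z^*$.

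\subsection{Two Polynomial Inequalities}

For a polynomial $F$, let $\rho_F(z)=|y|\,|F(z)|^2w(z)^2$.

\begin{lem}\label{poly}
Let $\deg F\leqslant n$.

$(1)$ If $F$ has at least $N$ zeros in $B_z$, then
\[
2^N\delta(z)^2\big(|y|+\delta(z)\big)\sup_{B_z}|F|^2w^2\leqslant C\int_{B_z^*}\rho_F.
\]

$(2)$ We have $\displaystyle\int_{0\leqslant x\leqslant\ell}\psi\rho_F\leqslant C\int_\HH(\psi+\ell)\rho_F$.
\end{lem}

\begin{proof}
If $f$ is entire, then $|f|^{2/3}$ is subharmonic. The mean of $|\Im\zeta|^{-1/2}$ over $D(z,s)$ is at most $C(|y|+s)^{-1/2}$. So H\"older's inequality gives
\begin{equation}\label{submean}
s^2(|y|+s)\,|f(z)|^2\leqslant C\int_{D(z,s)}|\Im\zeta|\,|f(\zeta)|^2\,d^2\zeta.
\end{equation}

(1) The entire function $f(\zeta)=F(\zeta)\,\e^{-\bar z\zeta+|z|^2/2}\sqrt{\omega(y)}$ satisfies $|f|\asymp|F|w$ on $B_z^*$. Let $B'=D(z,\delta(z)/4)$. A zero in $B_z$ is within $\delta(z)/10$ of every point of $B_z$, and at least $\delta(z)/5$ away from $\partial B'$. Dividing out $N$ zeros and using the maximum principle, we get $\sup_{B_z}|f|\leqslant2^{-N}\sup_{B'}|f|$. Now apply \eqref{submean} at the points of $B'$, with $s=\delta(z)/4$.

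(2) Put
\[
h(y)=F(-2\ell+\ii y)\,\e^{-y^2/2},\qquad m(y)=(|y|+\ell)\,\omega(y)\,\big(\psi(\ii y)+\ell\big).
\]
Then $c\ell\leqslant m\leqslant C$ and $m(y+u)\leqslant C(1+|u|/\ell)^4m(y)$. We claim that
\begin{equation}\label{shift}
\int|h(y-\ii s)|^2m(y)\,dy\leqslant C\int|h(y)|^2m(y)\,dy\qquad(0\leqslant s\leqslant3\ell).
\end{equation}

The Fourier transform $\hat h(\xi)$ is a combination of Hermite functions of index at most $n$. On this space, multiplication by $\xi$ has norm at most $\sqrt{2(n+1)}$, and it raises the index by at most one. Since $(n+2j)!\leqslant3^{n+2j}\,n!\,j!^2$, it follows that $\|\xi^{2j}\hat h\|_2\leqslant6^jj!\,3^{n/2}\|\hat h\|_2$. Hence
\begin{equation}\label{hermite}
\|\e^{\xi^2/10}\hat h\|_2\leqslant C\,3^{n/2}\|\hat h\|_2.
\end{equation}
The transform of $h(\cdot-\ii s)$ is $\e^{s\xi}\hat h$. Fix a smooth compactly supported $\chi$ equal to $1$ on $[-10,10]$. The multiplier $\e^{s\xi}\chi(\ell\xi)$ acts by convolution with a kernel bounded by $C\ell^{-1}(1+|u|/\ell)^{-4}$. Translation by $u$ has norm at most $C(1+|u|/\ell)^2$ on $L^2(m)$, so this convolution has norm at most $C$ there. By \eqref{hermite}, the remainder $\e^{s\xi}(1-\chi(\ell\xi))\hat h$ has $L^2$ norm at most $C\e^{-n}\|\hat h\|_2$. As $c\ell\leqslant m\leqslant C$, this proves \eqref{shift}.

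By \eqref{shift} with $s=x+2\ell$, the left side of (2) is at most $C\ell\int|h|^2m$. Apply \eqref{submean} to $F(\zeta)\,\e^{(\zeta+2\ell)^2/2}$ on the discs $D(-2\ell+\ii y,\ell)\subseteq\HH$. This gives
\[
\ell^2|h(y)|^2m(y)\leqslant C\int_{D(-2\ell+\ii y,\ell)}(\psi+\ell)\rho_F,
\]
and integration over $y$ completes the proof.
\end{proof}

\subsection{Upper Estimate}

We treat a family of laws which contains $\PP$ as the case $k=0$. Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\begin{prop}\label{upper}
Fix $k\geqslant0$. Let $b\geqslant0$, and let $P\in\mathcal H_{n-k}$ have density proportional to $P(b)^kW(P)$. Then $\|G_P(\ell)\|_4\leqslant C\sqrt n$. Moreover, for $L\geqslant16$ and $0<\varepsilon\leqslant1$,
\[
\Big\|\sum_{L\ell<|\lambda_j|<\varepsilon\sqrt n}\psi(\lambda_j)\Big\|_4\leqslant C\,(\varepsilon+L^{-1/2})^{3/4}\sqrt n.
\]
The constant $C$ does not depend on $b$, $L$ or $\varepsilon$.
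\end{prop}

\begin{proof}
Let $d\tau=\psi\,\delta^{-2}d^2z$ on $\HH$, and put
\[
\Omega=\HH\cap D(0,2\sqrt n),\qquad\Omega'=\{z\in\HH:\ L\ell/2<|z|<2\varepsilon\sqrt n\}.
\]
We first check that
\begin{equation}\label{tau}
\tau(\Omega)\leqslant C\sqrt n,\qquad\tau(\Omega')\leqslant C(\varepsilon+L^{-1/2})\sqrt n.
\end{equation}
Where $|x|\geqslant1$, the density of $\tau$ is at most $1/|z|$. Where $|x|<1$, we use $\int\psi\,dy=\pi$ and $\delta\geqslant(\ell+|x|)/2$. This gives the first bound, and also the second for the part $|x|\geqslant\min(1,\sqrt L\,\ell)$. On the rest of $\Omega'$ we have $|y|\geqslant L\ell/4$, and the integral of $\psi$ over these $y$ is at most $16/\sqrt L$. So \eqref{tau} holds.

Let $N_z$ be the number of roots of $P$ in $B_z$. For $\lambda\in\HH$, the set $\{z\in\HH:\lambda\in B_z\}$ contains $\HH\cap D(\lambda,\delta(\lambda)/30)$ and lies in $D(\lambda,\delta(\lambda)/10)$. Its $\tau$-measure is therefore at least $c\psi(\lambda)$. Roots of modulus above $\sqrt n$ contribute at most $\sqrt n$ to $G_P(\ell)$. Hence
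\begin{equation}\label{cover}
G_P(\ell)\leqslant\sqrt n+C\int_\Omega N_z\,d\tau,\qquad
\sum_{L\ell<|\lambda_j|<\varepsilon\sqrt n}\psi(\lambda_j)\leqslant C\int_{\Omega'}N_z\,d\tau.
\end{equation}

Let $Z$ be the normalizing constant of our law. For $Q\in\mathcal H_{n-k-2}$, put
\[
F_Q(z)=(b-z)^kQ(z),\qquad d\nu=Z^{-1}Q(b)^kW(Q)\,dQ,\qquad\rho=4\int\rho_{F_Q}\,d\nu.
\]
The function $\rho$ is defined on all of $\mathbb C$. By \eqref{jac} and \eqref{factor}, its restriction to $\HH$ is the mean density of the non-real roots of $P$. Thus $\int_\HH\rho\leqslant n$ and $\int_\HH\psi\rho\leqslant\E\,G_P(\ell)$. Lemma \ref{poly}(2) now gives
\begin{equation}\label{strip}
\int_{x\leqslant\ell}\psi\rho\leqslant C\big(\E\,G_P(\ell)+\sqrt n\big).
\end{equation}

If $N_z\geqslant2$, then $P$ has a divisor $q\in\mathcal H_2$ with both roots in $B_z\cup B_{\bar z}$: take two real roots, or a non-real root and its conjugate. The quotient $P/q$ has at least $N_z-2$ roots in $B_z$. Summing over all such divisors, we have in every case
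\[
N_z^4\leqslant1+C\sum_q2^{N_z(P/q)}.
\]
By \eqref{jac}, these quadratics form a set of volume at most $C\delta(z)^2(|y|+\delta(z))$. For each of them, $\prod_{q(\lambda)=0}|F_Q(\lambda)|w(\lambda)\leqslant\sup_{B_z}|F_Q|^2w^2$. So \eqref{factor} and Lemma \ref{poly}(1) give
\[
\E N_z^4\leqslant1+C\int_{B_z^*}\rho.
\]

We integrate this over $\Omega$. If $z\in\HH$ and $\zeta\in B_z^*$, then $\Re\zeta\leqslant\ell$ and $z\in D(\zeta,\delta(\zeta))$. Using \eqref{tau}--\eqref{strip} and H\"older's inequality, we obtain
\begin{align*}
X:=\int_\Omega\E N_z^4\,d\tau
&\leqslant\tau(\Omega)+C\int_{x\leqslant\ell}\psi\rho\\
&\leqslant C\sqrt n+C\int_\Omega\E N_z\,d\tau
\leqslant C\sqrt n+CX^{1/4}n^{3/8}.
\end{align*}
Since $X$ is finite, $X\leqslant C\sqrt n$. Finally, $\|\int_SN_z\,d\tau\|_4\leqslant\tau(S)^{3/4}X^{1/4}$ for $S\subseteq\Omega$. Both assertions follow from \eqref{tau} and \eqref{cover}.
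\end{proof}

\subsection{Lower Estimate}

For $\eta$ a large multiple of $\ell$, the loop equation makes $G_P(\eta)$ at least about $\sqrt2\,g\sqrt n$ in $L^2$ norm. The distant eigenvalues supply only about $g\sqrt n$, so the rest must come from eigenvalues near the origin.

\begin{prop}\label{lower}
For each $k\geqslant1$ there are $L\geqslant16$ and $c>0$ such that, for large $n$, with $\PP$-probability at least $c$ there are at least $k$ eigenvalues in $|z|\leqslant L\ell$.
\end{prop}

\begin{proof}
Let $\eta=K\ell$, where $K\geqslant1$ will be fixed below. Write $G=G_P(\eta)$ and $a_j=1/(\eta-\lambda_j)$. For $0<t<\eta^2$, the map $z\mapsto z-t/(\eta-z)$ sends $\HH$ injectively into itself and commutes with conjugation. Applied to the roots, it gives an injection of $\mathcal H_n$ into itself, whose Jacobian is $\prod_{i\leqslant j}|1-ta_ia_j|$ by \eqref{jac}. The image has probability at most one, so Jensen's inequality yields
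\[
\E\Big[\sum_{i\leqslant j}\log|1-ta_ia_j|+\sum_j\log\frac{w(\lambda_j-ta_j)}{w(\lambda_j)}\Big]\leqslant0.
\]
Divide by $t$ and let $t\to0$. Since $|a_j|\leqslant1/\eta$, $|\lambda_ja_j|\leqslant1$, and $\log\omega$ is Lipschitz, we get
\[
\E\Big[G^2+\sum_j|a_j|^2+C\sum_j|a_j|\Big]\geqslant2\,\E\sum_j\Re(\bar\lambda_ja_j)
=2n\,\E\int\Re\frac{\bar z}{K/n-z}\,d\mu_n.
\]
The last integrand is bounded by $1$ in modulus. As $n\to\infty$, it tends to $-\Re(\bar z/z)$ uniformly outside each neighbourhood of $0$. By Lemmas \ref{LD} and \ref{identity}, the right side is $(2g^2+o(1))\,n$. Put $Y=\|G\|_2/\sqrt n$. By \eqref{basic} and the Cauchy--Schwarz inequality,
\[
Y^2+Y/K+C\sqrt{Y/K}\geqslant2g^2+o(1),
\]
with $C$ independent of $K$. Hence we can fix $K\geqslant10k/g$ so large that $Y\geqslant1.4\,g$ for all large $n$.

Split $G=\sum_j\Re a_j$ into three parts $G_1,G_2,G_3$, according as
\[
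|\lambda_j|\leqslant L\ell,\qquad L\ell<|\lambda_j|<\varepsilon\sqrt n,\qquad|\lambda_j|\geqslant\varepsilon\sqrt n.
\]
We have $\Re a_j\leqslant K\psi(\lambda_j)$. By Proposition \ref{upper}, we can fix $L$ and $\varepsilon$ so that $\|G_2\|_2\leqslant0.1\,g\sqrt n$. Next,
\[
\frac{G_3}{\sqrt n}\leqslant\int\frac{|x|+K/n}{\max(|z|,\varepsilon)^2}\,d\mu_n,
\]
and the integrand is bounded and continuous. By Lemma \ref{LD}, $\|G_3\|_2\leqslant1.1\,g\sqrt n$ for large $n$. Consequently $\|G_1\|_2\geqslant0.2\,g\sqrt n$.

Let $N$ be the number of eigenvalues in $|z|\leqslant L\ell$. Since $G_1\leqslant N\sqrt n/K$, we have $\|N\|_2\geqslant2k$. On the other hand,
\begin{equation}\label{count}
N\leqslant(L+1)^2\,\ell\,G_P(\ell)
\end{equation}
by \eqref{basic}, so $\|N\|_4\leqslant C$ by Proposition \ref{upper}. The assertion follows from
\[
4k^2\leqslant\E N^2\leqslant k^2+\|N\|_4^2\,\PP(N\geqslant k)^{1/2}.\qedhere
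\]
\end{proof}

\section{Proportion of Missed Systems}\label{S6}

Put $d=k(k+1)/2$. For each $n>k$, the set in \eqref{Mk} is open and nonempty. It therefore suffices to prove Theorem \ref{main}(1) for large $n$.

\subsection{A Compactness Lemma}

\begin{lem}\label{compact}
Let $\Theta\geqslant1$ and $L\geqslant2$, and let $Q\in\mathcal H_m$ satisfy $\ell G_Q(\ell)\leqslant\Theta$. With constants depending only on $\Theta$, $L$ and $k$, we have

$(1)$ $|Q(z)|\leqslant CQ(\ell)$ for $|z|\leqslant L\ell$;

$(2)$ $\int\prod_{q(\lambda)=0}|Q(\lambda)|\,dq\geqslant c\,\ell^dQ(\ell)^k$, the integral being taken over the $q\in\mathcal H_k$ with all roots in $(-\ell,0)$;

$(3)$ if $Q$ has no root in $|z|\leqslant L\ell$, then $|Q(z)|\geqslant cQ(\ell)$ for $|z|\leqslant\ell$.
\end{lem}

\begin{proof}
Let
\[
f(z)=\frac{Q(\ell z)}{Q(\ell)}=\prod_j\Big(1+\frac{\ell(z-1)}{\ell-\lambda_j}\Big).
\]
From $|1+u|\leqslant\exp(\Re u+|u|^2/2)$ and \eqref{basic}, we get $|f(z)|\leqslant\exp(\Theta|z-1|+\Theta|z-1|^2)$. This proves (1). By Montel's theorem, the entire functions with this bound and with $f(1)=1$ form a compact family. After rescaling, the integral in (2) is $\ell^dQ(\ell)^k$ times a positive continuous functional on this family, which proves (2). By Hurwitz's theorem, the members without zeros in $|z|<L$ form a compact subfamily, which proves (3).
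\end{proof}

\subsection{Proof of the Upper Bound in Theorem \ref{main}(1)}

Let $t_0=c_0n^{3/2}$ and $b=8kn/t_0$, so that $b$ is a fixed multiple of $\ell$.

\begin{lem}\label{palmup}
We have $\int_{\mathcal H_{n-k}}Q(b)^kW(Q)\,dQ\leqslant C\ell^{-d}Z_n$.
\end{lem}

\begin{proof}
By Proposition \ref{upper} and Markov's inequality, there is a constant $\Theta$ such that at least half of the integral comes from $\mathcal E=\{Q:\ell G_Q(\ell)\leqslant\Theta\}$. By \eqref{count}, a given $P\in\mathcal H_n$ has at most $C$ factorizations $P=qQ$ with $Q\in\mathcal E$ and all roots of $q$ in $(-\ell,0)$. For such $q$ we have $W(q)\geqslant c$. So \eqref{factor} and Lemma \ref{compact}(2), (1) give
\[
CZ_n\geqslant\ell^d\int_{\mathcal E}Q(\ell)^kW(Q)\,dQ\geqslant c\,\ell^d\int_{\mathcal E}Q(b)^kW(Q)\,dQ.\qedhere
\]
\end{proof}

For almost every $A\in\mathcal R_k$, the characteristic polynomial can be written as $P=qQ_s$. Here $-s$ is the $k$th eigenvalue from the right, $Q\in\mathcal H_{n-k}$, and $q$ has the roots $u_j-s$ with $s>u_1>\dots>u_k=0$. Suppose that $T(P)\geqslant t_0$. Since $T(P)\leqslant T(Q)+ns$ and $n\geqslant2k$, formula \eqref{basic} gives
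\[
W(P)\leqslant W(Q)\,\e^{-sT(Q)-ns^2/4}\leqslant W(Q)\,\e^{-st_0/4}.
\]
The coefficients of $Q$ are positive, so the product in \eqref{factor} satisfies
\[
\prod_{j=1}^kQ(u_j)\leqslant Q(b)^k\max(1,s/b)^{kn}\leqslant Q(b)^k\,\e^{kns/b}=Q(b)^k\,\e^{st_0/8}.
\]
By \eqref{jac}, integrating $dq$ over $u_1,\dots,u_{k-1}$ gives at most $s^{d-1}ds$. Lemma \ref{palmup} and \eqref{Tlow} now yield
\[
\PP(\mathcal R_k)\leqslant\e^{-cn^2}+C\ell^{-d}\int_0^\infty s^{d-1}\e^{-st_0/8}\,ds
\leqslant\e^{-cn^2}+C(\ell t_0)^{-d}\leqslant Cn^{-d}.
\]

\subsection{Proof of the Lower Bound in Theorem \ref{main}(1)}

\begin{lem}\label{palmlow}
There is a constant $\Theta$ such that the set $\mathcal T=\{Q\in\mathcal H_{n-k}:T(Q)\leqslant2\Theta n^{3/2}\}$ satisfies
\[
\int_{\mathcal T}Q(0)^kW(Q)\,dQ\geqslant c\,\ell^{-d}Z_n.
\]
\end{lem}

\begin{proof}
Take $L$ from Proposition \ref{lower}, and let $N$ count the roots in $|z|\leqslant L\ell$. By Propositions \ref{upper} and \ref{lower}, \eqref{Tup} and Markov's inequality, for a large constant $\Theta$ the event
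\[
N\geqslant k,\qquad\ell G_P(\ell)\leqslant\Theta,\qquad T(P)\leqslant\Theta n^{3/2}
\]
has probability at least $c$. On this event $N$ is bounded, by \eqref{count}. Hence for some $j$ with $k\leqslant j\leqslant C$, the part on which $N=j$ also has probability bounded below.

Let $\mathcal E$ be the set of $R\in\mathcal H_{n-j}$ which have no root in $|z|\leqslant L\ell$ and satisfy $\ell G_R(\ell)\leqslant\Theta$ and $T(R)\leqslant\Theta n^{3/2}$. Put $J=\int_{\mathcal E}R(\ell)^jW(R)\,dR$. Splitting off the $j$ roots near the origin and using \eqref{factor} and Lemma \ref{compact}(1), we get
\[
Z_n\leqslant C\ell^{j(j+1)/2}J.
\]

Now consider the products $Q=pR$, where $R\in\mathcal E$ and $p\in\mathcal H_{j-k}$ has all its roots in $(-\ell,-\ell/2)$; we take $p=1$ if $j=k$. These products lie in $\mathcal T$, and each determines its two factors. By \eqref{factor} and Lemma \ref{compact}(3),
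\[
\int_{\mathcal T}Q(0)^kW(Q)\,dQ\geqslant c\,\ell^{(j-k)(j-k+1)/2}\,\ell^{k(j-k)}J=c\,\ell^{j(j+1)/2-d}J.
\]
The two inequalities prove the lemma.
\end{proof}

Let $\gamma=n^{-3/2}$ and $s=(3k+1)\gamma$. Consider the polynomials $P=qQ_s$, where $Q\in\mathcal T$ and $q$ has real roots $\lambda_1,\dots,\lambda_k$ with
\[
(3i-2)\gamma<-\lambda_i<(3i-1)\gamma\qquad(i=1,\dots,k).
\]
They satisfy $\alpha_i-\alpha_{i+1}>2\gamma>|\alpha_1|$ for $i\leqslant k$, which is the condition in \eqref{Mk}, and each $P$ determines $q$ and $Q$. These $q$ form a set of volume $c\gamma^d$. By \eqref{basic}, $W(P)\geqslant cW(Q)$. Also $Q_s(\lambda_i)=Q(\lambda_i+s)\geqslant Q(0)$. Thus \eqref{factor} and Lemma \ref{palmlow} give
\[
\PP(\mathcal M_k)\geqslant c\,\gamma^d\ell^{-d}=c\,n^{-d}.
\]
Together with \eqref{Mk}, this finishes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{torsion}}

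For almost every $A\in\mathcal S_n\setminus\mathcal R_1$, we have $P=qQ$, where $q$ has the roots $-a\pm\ii y$ and all roots of $Q$ have real part less than $-a$. Replace $a$ by $a/2$, keeping $y$ and $Q$ fixed. This map is injective and halves $dq=4y\,da\,dy$. It increases both $W(q)$ and $|Q(-a+\ii y)|^2$. By \eqref{factor}, its image has probability at least
\[
\tfrac12\big(1-\PP(\mathcal R_1)\big)\geqslant\tfrac12(1-C_1/n).
\]
On the image, $\alpha_3<-a=\alpha_1+\alpha_2$. So $\kappa_2\to0$ there by Lemma \ref{rate}. \qed

\section{Examples}\label{S7}

\subsection*{Example 1 (Theorem \ref{main}(1))}

For $n=2$ and $k=1$ the proportions can be computed exactly. Up to scale, a Gaussian matrix is
\[
A=\begin{pmatrix}a+u&v+b\\v-b&a-u\end{pmatrix}
\]
with independent standard Gaussian $a,b,u,v$. Its eigenvalues are $a\pm\sqrt\Delta$, where $\Delta=u^2+v^2-b^2$. For $\theta\geqslant0$, the event $\Delta>\theta a^2$ has probability
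\[
\E\,\e^{-(b^2+\theta a^2)/2}=(2+2\theta)^{-1/2},
\]
and it is independent of the sign of $a$. The set $\mathcal S_2$ is given by $a<0$ and $\Delta<a^2$. Within it, up to null sets, $\mathcal R_1$ is given by $\Delta>0$ and $\mathcal M_1$ by $\Delta>a^2/9$. Hence
\[
\mathbb P_2(\mathcal M_1)=\frac3{\sqrt5}-1\approx0.342,\qquad\mathbb P_2(\mathcal R_1)=\sqrt2-1\approx0.414.
\]

\subsection*{Example 2 (Theorem \ref{main}(3))}

Let $A=\operatorname{diag}\{-1,-5,-9\}$ and $B=\operatorname{diag}\{1,-1,-3\}$. The first system is asymptotically stable and the second is unstable. For both, $\kappa_1(t)\asymp\kappa_2(t)\asymp\e^{-3t}$ whenever all coordinates of the initial value are nonzero.

\section{Conclusion}\label{S8}

By volume, the first curvature criterion recognizes all asymptotically stable systems except a proportion of order $1/n$. No criterion based on the growth order of the first curvature of almost all trajectories does better. The torsion alone misses at least about half of the stable systems, yet adding it to the first curvature reduces the missed proportion to order $n^{-3}$. For fixed $k$, the first $k$ curvatures reduce it to order $n^{-k(k+1)/2}$ and no further.

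These statements concern Lebesgue measure on all matrix entries, and structured families of matrices may behave differently. We have not shown that $n^{k(k+1)/2}\,\PP(\mathcal M_k)$ converges as $n\to\infty$, and we leave this question open.

\end{document}
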